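# The exponent of zonotope enumeration is optimal for reduced rank quadratic integer programming, assuming SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ be the nullity of the optimal slack matrix in the semidefinite relaxation (SDR) of a quadratic integer program in $n$ variables. Malik, Jaimoukha, Halikias and Gungah tighten the SDR bound by computing $\gamma_r=n^{-1}\max\{x^TVV^Tx: x\in\{-1,1\}^n\}$, where $V$ is an orthonormal basis of the null space. For fixed $r\ge3$ this takes $O(n^{r-1})$ operations, by listing the vertices of a zonotope. We prove that, under the Strong Exponential Time Hypothesis (SETH), the exponent $r-1$ cannot be lowered for any $r\ge 3$. This holds for data with $O(\log n)$ bits, for additive error $n^{-2}$, and for matrices $V$ that actually arise from an SDR. More generally, SETH excludes error $\varepsilon$ in time $O(n^a\varepsilon^{-b})$ whenever $a+2b<r-1$, while $O(n^a\varepsilon^{-b}\log n)$ operations suffice if $a\ge1$, $b\ge0$ and $a+2b=r-1$. Under the same hypothesis, $r-1$ is also the optimal exponent for zonotope containment and for half-space depth in $\mathcal R^r$.

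**Key words.** Quadratic integer programming – Semidefinite relaxation – Zonotopes – Hyperplane arrangements – Fine-grained complexity

## 1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $e_i$ for the coordinate vectors and $(s)_+$ for $\max\{s,0\}$. Logarithms are to base 2. A matrix $V\in\mathcal R^{n\times r}$ is *orthogonal* if $V^TV=I_r$. A *rounding* of $V$ is a matrix of dyadic rationals with $O(\log n)$ bits, each within $n^{-4}$ of the corresponding entry of $V$. For $W\in\mathcal R^{n\times r}$, the zonotope $\mathcal Z(W)=\{W^Tx:x\in[-1,1]^n\}$ has support function $u\mapsto\|Wu\|_1$.

The set $\mathcal P_N$ consists of the multilinear integer polynomials $P$ in $N$ variables with $P(0)=0$, degree at most $N/(\log N)^2$, and coefficients at most $2^{N/\log N}$ in absolute value. We put $P^*=\max\{P(y):y\in\{0,1\}^N\}$, so that $0\le P^*\le 2^{o(N)}$.

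Throughout, $r\ge3$ and $\delta>0$ are fixed, and $d=r-1$. Implied constants may depend on $r$ and $\delta$. In the reductions, asymptotic notation refers to $N\to\infty$ and is uniform in $P$ and in all indices and arguments in the stated ranges. Running times refer to a random access machine.

## 2. Introduction

For symmetric $Q\in\mathcal R^{n\times n}$, the quadratic integer program and its semidefinite relaxation are

$$\text{(QIP)}\quad \gamma:=\max_{x\in\{-1,1\}^n}x^TQx,\qquad\qquad \text{(SDR)}\quad \bar\gamma:=\min_{\substack{D\text{ diagonal}\\ D-Q\succeq0}}\operatorname{trace}(D).$$

Malik, Jaimoukha, Halikias and Gungah [14] showed that the minimizer $D$ is unique and that the null space of $D-Q$ can be used to improve on $\bar\gamma$. Let the orthogonal matrix $V\in\mathcal R^{n\times r}$ span this null space, and let $\lambda_+$ be the least positive eigenvalue of $D-Q$. They introduced the reduced rank problem

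$$\text{(RRQIP)}\qquad \gamma_r:=\frac1n\max_{x\in\{-1,1\}^n}x^TVV^Tx \tag{1}$$

and proved that

$$\gamma\le\bar\gamma-n(1-\gamma_r)\lambda_+. \tag{2}$$

Given $V$, their test for $\gamma=\bar\gamma$ takes $O(n)$ operations when $r$ is fixed. Evaluating (2) is much more expensive. It uses the algorithm of Allemand, Fukuda, Liebling and Steiner [1], which visits every vertex of $\mathcal Z(V)$ in $O(n^{r-1})$ operations. The efficient solution of (1) is one of the issues left for future work in [14]. Since only one vertex is wanted, and since $V$ has the special structure of an SDR null space, one may hope for a smaller exponent.

We show that there is none, unless SETH fails. This hypothesis [12] states that for every $c<1$ there is a $k$ such that $k$-SAT in $N$ variables cannot be solved in time $O(2^{cN})$. Our reduction (Theorem 1) is unconditional. It turns the maximization of any $P\in\mathcal P_N$ into a single instance of (1) with about $2^{N/(r-1)}$ rows. Hence an $O(n^{r-1-\delta})$ algorithm, for a single $r\ge3$, would solve MAX-$k$-SAT for all $k$ in time $O(2^{cN})$ with one constant $c<1$.

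The method of [1] is developed further in [2, 8, 11]. The closest lower bounds are recent. Maximizing the Euclidean norm over a zonotope is W[1]-hard in $r$ [4, 5], and so is zonotope containment [9]. Under the Exponential Time Hypothesis, neither can be solved in time $n^{o(r)}$; see [9]. These results are asymptotic in $r$ and lose a constant factor in the exponent. For instance, [4] uses dimension $2k$ to detect a clique of size $k$. They leave room for an $n^{r/2}$ algorithm and do not determine the exponent for any $r\ge3$.

The proof combines some familiar ideas with a new geometric construction. Splitting the variables into a fixed number of groups is standard in reductions from SETH [16]. Encoding truth values by residues modulo small primes goes back to [18], and to [17] for sparse polynomials. The idea of hiding an instance in a small perturbation of a support function appears in [4]. The new point is that the residue encoding makes the objective a short sum of plane waves in $\mathcal R^{r-1}$. Each wave depends on one linear form, so it can be drawn with one family of parallel hyperplanes. No extra dimensions are needed, and no generators are spent on pairs of partial assignments.

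Section 3 identifies a class of SDR null spaces. Section 4 constructs the plane waves, and Section 5 embeds them in a relaxation gap. Section 6 derives the lower bounds and matching algorithms. Section 7 treats two other problems on hyperplane arrangements, and Section 8 gives an example and concludes.

## 3. Problems that coincide with their reduced rank problem

Call an orthogonal $V\in\mathcal R^{n\times r}$, $n>r$, *admissible* if $D=I$ solves the SDR problem for $Q=VV^T$. In that case $V$ spans the null space of $D-Q$, and $\lambda_+=1$. Moreover (2) is an equality:

$$\bar\gamma-\gamma=n(1-\gamma_r). \tag{3}$$

The following lemma gives a formula for $\gamma_r$ and a criterion for admissibility.

**Lemma 1.** *Let $G\in\mathcal R^{n\times r}$ have rank $r<n$, and let $V$ be an orthogonal matrix with the same range.*

1. *We have $\sqrt{\gamma_r}=\max_{u\ne0}\rho(u)$, where $\rho(u):=\dfrac{\|Gu\|_1}{\sqrt n\,\|Gu\|}$.*
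2. *If the first $d$ entries of every row of $G$ form a unit vector, then $V$ is admissible.*

*Proof.* 1. Exchanging two maxima gives
$$\max_{x\in\{-1,1\}^n}\|V^Tx\|=\max_{\|w\|=1}\max_{x\in\{-1,1\}^n} x^TVw=\max_{\|w\|=1}\|Vw\|_1 .$$
The vectors $Vw$ with $\|w\|=1$ are the unit vectors in the range of $G$.

2. Let $Y$ consist of the first $d$ columns of $G$, and let $Q=VV^T$. Then $QY=Y$. For any feasible $D$,
$$\operatorname{trace}(D)=\operatorname{trace}(Y^TDY)\ge\operatorname{trace}(Y^TQY)=n.$$
The matrix $D=I$ is feasible and attains this value. □

## 4. Boolean polynomials as sums of plane waves

The next result moves the maximization of $P$ from $\{0,1\}^N$ to a ball in $\mathcal R^d$. What matters is that the frequencies are only about $2^{N/d}$ and that there are few of them.

**Lemma 2.** *Let $P\in\mathcal P_N$ with $N$ large. There are an integer $T$ with $2^{N/d}\le T\le2^{(1+o(1))N/d}$ and a function*

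$$F(t)=\sum_{j=1}^{m_0}c_j\big(\cos(\omega_j^Tt)-1\big),\qquad t\in\mathcal R^d, \tag{4}$$

*with the following properties.*

1. *$F(t)\le P^*$ for all $t$, with equality at some $t^*$ satisfying $\|t^*\|\le1/2$.*
2. *$m_0\le T^{o(1)}$, $|c_j|\le T^{o(1)}$ and $\|\omega_j\|\le T^{1+o(1)}$. Each $\omega_j/2\pi$ is a nonzero integer vector.*
3. *These integer vectors, and the $c_j$ to $O(N)$ bits, can be computed in time $T^{o(1)}$.*

*Proof.* Put $\ell=\lceil\log N\rceil$ and $q=\lceil N/(d\ell)\rceil$. By the prime number theorem, the interval $(2^{\ell+1},2^{\ell+2})$ contains at least $q$ primes. Choose $q$ of them and let $T$ be their product. Then $2^{\ell q}\le T\le2^{(\ell+2)q}$, which gives the bounds on $T$.

For a chosen prime $p$, a residue $s\in\{0,\dots,p-1\}$ and $1\le g\le\ell$, let $\chi_{p,g}(s)$ be the $g$-th lowest binary digit of $\min\{s,p-s\}$. This is an even function modulo $p$, and it vanishes at $0$. Since $(p-1)/2\ge2^\ell$, the map $s\mapsto(\chi_{p,g}(s))_{g\le\ell}$ is onto $\{0,1\}^\ell$.

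We interpolate these functions with the Fejér kernel
$$K_p(z)=\frac1{p^2}\Big|\sum_{k=0}^{p-1}e^{2\pi \mathrm ikz/p}\Big|^2=\sum_{|k|<p}\frac{p-|k|}{p^2}\,e^{2\pi \mathrm ikz/p}.$$
It is nonnegative and satisfies $\sum_{s=0}^{p-1}K_p(z-s)=1$ for all real $z$. At an integer $z$ it equals 1 if $p$ divides $z$, and 0 otherwise.

Since $dq\ell\ge N$, we can give each variable $y_v$ of $P$ its own triple $(i,p,g)$ with $1\le i\le d$. Define
$$\psi_v(z)=\sum_{s=0}^{p-1}\chi_{p,g}(s)K_p(z_i-s),\qquad F(t)=P\big(\psi_1(dTt),\dots,\psi_N(dTt)\big).$$

Each $\psi_v$ takes values in $[0,1]$ and $P$ is multilinear, so $F\le P^*$. For integer $z$ we have $\psi_v(z)=\chi_{p,g}(z_i\bmod p)$. By the Chinese remainder theorem, every point of $\{0,1\}^N$ is therefore equal to $\psi(z)$ for some integer $z$ with all $|z_i|\le T/2$. The point $t=z/(dT)$ has norm at most $1/2$. This proves Part 1.

The function $\psi_v$ is a combination of the $2p-1\le16N$ exponentials $e^{2\pi \mathrm ikz_i/p}$, $|k|<p$. Its coefficients have modulus at most 1, and they are real because $\chi_{p,g}$ is even. Put $\Delta=N/(\log N)^2$ and expand each of the at most $(N+1)^\Delta$ monomials of $P$. This writes $F$ as a sum of at most
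$$(N+1)^\Delta(16N)^\Delta=T^{o(1)}$$
terms $c_je^{\mathrm i\omega_j^Tt}$, with $c_j$ real and $|c_j|\le2^{N/\log N}$.

Every chosen prime divides $T$, so $\omega_j/2\pi$ is an integer vector. Also $\|\omega_j\|\le2\pi dTN$. Take real parts, subtract $\sum_jc_j=F(0)=P(0)=0$, and discard the terms with $\omega_j=0$. This gives (4) and Part 2. Carrying out the expansion gives Part 3. □

## 5. Embedding the plane waves in a relaxation gap

In this section we construct a matrix $G$ for which $\rho(t,1)$ is, near $t=0$, a constant plus a small multiple of $F(t)$. With $T$ and $F$ as in Lemma 2, set

$$\beta=\lceil T^{\delta/3}\rceil,\qquad \alpha=1-\frac2\beta,\qquad \eta=\frac1{\beta^2T^2},\qquad L=\beta T,\qquad M=\beta^2T, \tag{5}$$

and
$$R(t)=\sqrt{\beta^2+\|t\|^2/d}.$$
We use repeatedly that a factor $T^{o(1)}$ is smaller than any fixed positive power of $\beta$ once $N$ is large.

The function $R$ will be the denominator of $\rho$. The first step is to write the desired numerator as an average of convex functions of one variable.

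**Lemma 3.** *There are unit vectors $\nu_1,\dots,\nu_m\in\mathcal R^d$, with $m\le T^{o(1)}$ and repetitions allowed, and smooth even functions $\varphi_1,\dots,\varphi_m$ vanishing at $0$, such that:*

1. *$\sum_j\nu_j\nu_j^T=(m/d)I_d$, and the list contains $e_1,\dots,e_d$ and $(e_1+e_2)/\sqrt2$.*
2. *$\varphi_j''(s)=(1+o(1))/\beta$ for $|s|\le\beta^{2/3}$.*
3. *For $\|t\|\le\beta^{2/3}$,*
$$\alpha\beta+\frac1m\sum_{j=1}^m\varphi_j(\nu_j^Tt)=\alpha R(t)+\eta\big(F(t)+o(1)\big). \tag{6}$$

*Proof.* If $\|t\|\le\beta^{2/3}$, then $\|t\|^2/\beta^2\le\beta^{-2/3}$. The binomial series gives
$$R(t)=\beta+\frac{\|t\|^2}{2d\beta}+\sum_{i=2}^J\binom{1/2}{i}\frac{\|t\|^{2i}}{d^i\beta^{2i-1}}+O\big(\beta^{1-2(J+1)/3}\big).$$
Since $\eta\ge\beta^{-2-6/\delta}$, we can fix $J$, depending only on $\delta$, so that the remainder is $o(\eta)$.

By polarization, $\|t\|^{2i}$ is a fixed rational combination of $2i$-th powers of integer linear forms. Up to an error $o(\eta)$, the function
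$$\alpha R(t)+\eta F(t)-\alpha\beta-\frac{\alpha\|t\|^2}{2d\beta}$$
is therefore a sum of $m_0+O(1)$ terms $\theta(\nu^Tt)$, with $\|\nu\|=1$ and $\theta$ of one of the forms
$$\theta(s)=C\beta^{1-2i}s^{2i}\quad(2\le i\le J,\ C=O(1)),\qquad \theta(s)=\eta c_j\big(\cos(\|\omega_j\|s)-1\big).$$

Extend the vector $\nu$ of each term to an orthonormal basis. List all these bases, together with the standard basis and a basis containing $(e_1+e_2)/\sqrt2$. The resulting list $\nu_1,\dots,\nu_m$ satisfies Part 1. Let $\theta_j$ be the function attached to $\nu_j$, or zero if there is none, and put
$$\varphi_j(s)=\frac{\alpha s^2}{2\beta}+m\,\theta_j(s).$$

Part 1 gives $m^{-1}\sum_j(\nu_j^Tt)^2=\|t\|^2/d$, and (6) follows. For $|s|\le\beta^{2/3}$, the quantity $m|\theta_j''(s)|$ is at most $T^{o(1)}\beta^{-5/3}$ for a power and at most $T^{o(1)}\beta^{-2}$ for a cosine. Both are $o(1/\beta)$, which proves Part 2. □

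We next replace each $\varphi_j$ by a polygonal function whose slope always changes by the same amount. Equal changes of slope will allow us to apply Part 2 of Lemma 1.

**Lemma 4.** *For each $j$ there are $h_{j1},\dots,h_{jL}\in[0,2]$ such that*
$$f_j(s):=\frac1M\sum_{l=1}^L(|s|-h_{jl})_+$$
*satisfies $f_j(s)\le\varphi_j(s)$ for $|s|\le\beta^{2/3}$, and $f_j(s)\ge\varphi_j(s)-2\eta/\beta$ for $|s|\le1/2$.*

*Proof.* By symmetry we may take $s\ge0$. Lemma 3 gives $\varphi_j'(s)=(1+o(1))s/\beta$, and $L/M=1/\beta$. Hence there are points
$$0=s_0<s_1<\dots<s_L=1+o(1)\quad\text{with}\quad\varphi_j'(s_l)=l/M,$$
and $s_l-s_{l-1}\le2\beta/M$.

Let $h_{jl}\in[s_{l-1},s_l]$ be the abscissa at which the tangents to $\varphi_j$ at $s_{l-1}$ and $s_l$ meet. The tangent at $s_0$ is zero, and consecutive slopes differ by $1/M$. Thus $f_j$ is the maximum of these $L+1$ tangents on $s\ge0$. Convexity gives $f_j\le\varphi_j$ on $[0,\beta^{2/3}]$.

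If $s\le1/2$, then $s\in[s_{l-1},s_l]$ for some $l$. There $\varphi_j$ exceeds its tangent at $s_{l-1}$ by at most $(s_l-s_{l-1})/M\le2\beta/M^2=2\eta/\beta$. □

We can now define $G$. To each $\nu_j$ attach a list of $2M$ *offsets*:

- each of $h_{j1},\dots,h_{jL}$, taken twice;
- each of two numbers $\bar h+\sigma$ and $\bar h-\sigma$, taken $M-L$ times.

For every offset $h$ in the list of $\nu_j$, give $G$ the two rows $(\nu_j^T,h)$ and $(\nu_j^T,-h)$. Thus $G$ has $r$ columns and $n=4mM$ rows.

We choose $\bar h$ and $\sigma$ so that the offsets, taken over all lists, have mean $\alpha\beta$ and mean square $\beta^2$. Let $\mu_1,\mu_2\in[0,4]$ be the mean and the mean square of the $h_{jl}$. These make up a fraction $1/\beta$ of the offsets, so the two conditions read
$$\bar h=\frac{\beta^2-2\beta-\mu_1}{\beta-1}=\beta-1+O(1/\beta),\qquad \bar h^2+\sigma^2=\frac{\beta^3-\mu_2}{\beta-1}=\beta^2+\beta+O(1).$$
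They give $\sigma^2=3\beta+O(1)>0$. The choice is therefore possible, and $\bar h\pm\sigma\in[\beta/2,2\beta]$.

By Part 1 of Lemma 3 and the pairing of the rows,

$$G^TG=n\begin{bmatrix}I_d/d&0\\0&\beta^2\end{bmatrix}. \tag{7}$$

Normalizing the columns of $G$ thus gives an orthogonal matrix $V$, which is admissible by Lemma 1. The next lemma shows that distant points do not compete for the maximum of $\rho$.

**Lemma 5.** *Let $u=(t,\tau)$, where either $\tau=1$ and $\|t\|>\beta^{2/3}$, or $\tau=0$ and $t\ne0$. Then $\rho(u)<\alpha$, provided $N$ is large.*

*Proof.* Put $w_i=|(Gu)_i|$ and $h=\bar h+\sigma$. Each row $(\nu_j^T,\pm h)$ occurs at least $M-L\ge n/(8m)$ times in $G$. We claim that the values $w_i$ on some two of these rows differ by at least $c\|t\|$, where $c>0$ depends only on $d$.

For $t\neq0$, the numbers $|t_1|,\dots,|t_d|,|t_1+t_2|/\sqrt2$ cannot all be equal. By compactness, two of them differ by at least $c_0\|t\|$, where $c_0=c_0(d)>0$. Let $\nu,\nu'$ be the corresponding unit vectors. There are two cases.

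- If $\tau=0$ or $\|t\|\ge8\beta/c_0$, take the rows $(\nu^T,h)$ and $(\nu'^T,h)$. The values differ by at least $c_0\|t\|-2h\tau\ge c_0\|t\|/2$.
- Otherwise $\tau=1$ and $h\ge c_0\|t\|/16$. Choose $k$ with $|t_k|\ge\|t\|/\sqrt d$ and take the rows $(e_k^T,\pm h)$. The values differ by $2\min\{|t_k|,h\}$.

This proves the claim. By (7),
$$n^{-1}\sum_iw_i^2=\beta^2\tau^2+\|t\|^2/d\le2\beta^{2/3}\|t\|^2 .$$
Hence
$$1-\rho(u)^2=\frac{n^{-2}\sum_{i<i'}(w_i-w_{i'})^2}{n^{-1}\sum_iw_i^2}\ge\frac{c^2}{128\,m^2\beta^{2/3}}.$$
For large $N$ this exceeds $4/\beta$, and $4/\beta\ge1-\alpha^2$. □

The following theorem is our main result.

**Theorem 1.** *Fix $r\ge3$ and $\delta>0$. For large $N$ and every $P\in\mathcal P_N$, there are an admissible $V\in\mathcal R^{n\times r}$ with $n\le2^{(1+\delta)N/(r-1)}$, and rationals $\alpha=1-o(1)$ and $\kappa>0$, such that*

$$\sqrt{\gamma_r}=\alpha+\kappa\big(P^*+o(1)\big),\qquad \kappa n^2\to\infty. \tag{8}$$

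*A deterministic algorithm computes $\alpha$, $\kappa$ and a rounding of $V$ in time $O(2^{(1+\delta)N/(r-1)})$.*

*Proof.* Take $G$, $V$ and $\alpha$ as above, and let $\kappa=\eta/\beta$. By (5),
$$n=4m\beta^2T\le T^{1+2\delta/3+o(1)},\qquad \kappa n^2=16m^2\beta\to\infty .$$
The bound on $n$ follows from Lemma 2.

Let $u=(t,1)$ with $\|t\|\le\beta^{2/3}$. For $h\ge0$ we have
$$\tfrac12\big(|s+h|+|s-h|\big)=h+(|s|-h)_+ .$$
The offsets have mean $\alpha\beta$, and $\bar h\pm\sigma$ exceed every $|\nu_j^Tt|$. Together with (7), this gives

$$\frac{\|Gu\|_1}{n}=\alpha\beta+\frac1m\sum_{j=1}^mf_j(\nu_j^Tt),\qquad \frac{\|Gu\|}{\sqrt n}=R(t). \tag{9}$$

By (9), Lemma 4 and (6),

$$\rho(u)\le\alpha+\frac{\eta\,(F(t)+o(1))}{R(t)}, \tag{10}$$

and equality holds, with a different $o(1)$ term, when $\|t\|\le1/2$.

Now $F\le P^*$, $P^*\ge0$ and $R\ge\beta$. So (10) is at most $\alpha+\kappa(P^*+o(1))$. At the point $t^*$ of Lemma 2 we have $F(t^*)=P^*\le T^{o(1)}$ and $R(t^*)=\beta(1+O(\beta^{-2}))$. Hence $\rho(t^*,1)=\alpha+\kappa(P^*+o(1))$. Up to scaling, every remaining $u\ne0$ is covered by Lemma 5. Part 1 of Lemma 1 now gives (8).

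It remains to account for the computation. The polarization identities in Lemma 3 do not depend on the input, and the bases can be completed by Householder reflections. Each $\varphi_j$ has at most two terms. The points $s_l$ are found by bisection, and the offsets are then given by explicit formulas.

All quantities involved are at most $T^{O(1)}$ in absolute value. All divisors, all arguments of square roots, and $\varphi_j''$ on $[0,2]$ are at least $T^{-O(1)}$. A working precision of $O(N)$ bits therefore gives $V$ to within $n^{-4}$, and $N=O(\log n)$ because $n\ge T$. The total time is $nN^{O(1)}+T^{o(1)}\le T^{1+2\delta/3+o(1)}$, which is within the stated bound. □

*Remark 1.* The cost matrix $Q=VV^T$ may be taken rational. Replace each $\nu_j$ by a nearby rational unit vector, using stereographic projection, and replace each offset by a nearby rational. The projector onto the range of the new $G$ is rational, and Part 2 of Lemma 1 still applies. By (7), perturbations of size $n^{-6}$ change $\gamma_r$ by $o(n^{-2})$, so (8) is preserved. □

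## 6. The complexity of the RRQIP problem

We now turn Theorem 1 into lower bounds on running time.

**Theorem 2.** *Fix $r\ge3$ and $a,b\ge0$ with $a+2b<r-1$. Suppose that an algorithm, given $\varepsilon\in[n^{-2},1]$ and a rounding of an admissible $V\in\mathcal R^{n\times r}$, returns $\gamma_r$ to within $\varepsilon$ in time $O(n^a\varepsilon^{-b})$. Then there is $c<1$ such that $P^*$ can be computed in time $O(2^{cN})$ for all $P\in\mathcal P_N$. In particular, SETH is false.*

*Proof.* Choose $\delta>0$ so small that
$$c:=(1+\delta)\,\frac{\max\{1,a+2b\}}{r-1}<1 .$$
Apply Theorem 1 and run the algorithm with $\varepsilon=n^{-2}$. The total time is $O(2^{cN})$. Since $\gamma_r=1-o(1)$, we obtain $\sqrt{\gamma_r}$ with error $O(n^{-2})=o(\kappa)$. By (8), this determines the integer $P^*$ for large $N$.

Given a $k$-CNF formula without repeated clauses, let $P(y)$ be the number of clauses satisfied by $y$ minus the number satisfied by $0$. As a multilinear polynomial, $P$ has degree at most $k$ and integer coefficients of size $O(N^k)$. So $P\in\mathcal P_N$ for large $N$. Thus MAX-$k$-SAT, and with it $k$-SAT, is solved in time $O(2^{cN})$ with $c$ independent of $k$. □

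**Corollary 1.** *Assume SETH, and fix $r\ge3$ and $\delta>0$. Neither of the following can be done in time $O(n^{r-1-\delta})$.*

1. *Given an integer matrix $W\in\mathcal R^{n\times r}$ with entries of $O(\log n)$ bits, maximize $x^TWW^Tx$ over $\{-1,1\}^n$. The same holds over $\{0,1\}^n$.*
2. *Given a rounding of an admissible $V$, compute the gap $\bar\gamma-\gamma$ of $Q=VV^T$, or the bound (2), to within $1/n$.*

*Proof.* 1. A rounding $\tilde V$ is within $\sqrt{nr}\,n^{-4}$ of $V$ in operator norm. Replacing $V$ by $\tilde V$ therefore changes (1) by $O(n^{-3})$. Scale $\tilde V$ to an integer matrix $W$ and apply Theorem 2 with $b=0$.

For zero–one variables, stack $W$ on $-W$. The problem becomes that of maximizing $\|W^Tx\|^2$ over $\{-1,0,1\}^n$, which by convexity has the same value.

2. This follows from (3) and Theorem 2 with $b=0$. □

The next result shows that the condition $a+2b<r-1$ is sharp. It uses a standard covering argument, familiar from the approximation of diameters [3].

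**Lemma 6.** *Fix $r\ge3$, $a\ge1$ and $b\ge0$ with $a+2b=r-1$. For any orthogonal $V\in\mathcal R^{n\times r}$ and $\varepsilon\in(0,1]$, a number in $[\gamma_r-\varepsilon,\gamma_r]$ can be found in $O(n^a\varepsilon^{-b}\log n)$ arithmetic operations.*

*Proof.* Choose $O(\varepsilon^{-(r-2)/2})$ directions $w\in\mathcal R^{r-1}$ such that every direction is within angle $\sqrt\varepsilon$ of one of them. A grid on the surface of a cube will do. For each $w$, project $\mathcal Z(V)$ onto the plane spanned by $(w,0)$ and $e_r$. The farthest vertex of the projection is found in $O(n\log n)$ operations, by sorting the generators by angle.

Projection does not increase norms, and every vector keeps at least a fraction $\cos^2\sqrt\varepsilon\ge1-\varepsilon$ of its squared norm in one of these planes. Since $\gamma_r\le1$, we obtain the required number in $O(n\varepsilon^{-(r-2)/2}\log n)$ operations.

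Alternatively, [1] gives $\gamma_r$ exactly in $O(n^{r-1})$ operations. The quantity $n^a\varepsilon^{-b}$ is a weighted geometric mean of $n\varepsilon^{-(r-2)/2}$ and $n^{r-1}$, so the faster of the two methods meets the bound. □

*Remark 2.* The reduction is deterministic, so the randomized form of SETH excludes randomized algorithms as well. For $r\ge4$, the lower bounds persist if a rounded copy of the full matrix $Q$ is also supplied, because writing it takes only $n^{2+o(1)}$ time. □

## 7. Two other problems on hyperplane arrangements

Lemma 2 applies to other problems that are solved by traversing an arrangement. We give two, with integer input matrices having $r$ columns and $n$ rows in total.

- *Zonotope containment:* decide whether $\mathcal Z(A)\subseteq\mathcal Z(B)$; see [9].
- *Half-space depth:* find the largest number of positive entries of $Au$ over $u\in\mathcal R^r$. This is the open densest hemisphere problem [13]. Its value is $n$ minus the Tukey depth of the origin among the rows of $A$.

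Both take $O(n^{r-1})$ operations using the central arrangement defined by the rows [6]. For related arrangement problems, tight lower bounds were known from the 3SUM hypothesis in the plane [10], in restricted decision tree models [7], and from the conjectured hardness of affine degeneracy testing [15], which is itself an arrangement problem.

**Theorem 3.** *Assume SETH, and fix $r\ge3$ and $\delta>0$. Neither problem can be solved in time $O(n^{r-1-\delta})$, even for entries of $O(\log n)$ bits.*

*Proof.* As in Theorem 2, it suffices to decide whether $P^*<\vartheta$, for a given half-integer $\vartheta$ with $O(N)$ bits, from one instance built in time $T^{1+o(1)}$. All data below are dyadic with $O(N)$ bits, and can be scaled to integers. Padding with zero rows ensures that $n\ge T$.

Round the $c_j$ and $\omega_j$ in (4) so that $F$ changes by $o(1)$ on $\mathcal C=[-1,1]^d$. The supremum of $F$ over $\mathcal C$, or over its interior, is then $P^*+o(1)$. Put $g_j(s)=c_j(\cos s-1)$.

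Choose powers of two $\zeta,\xi\ge T^{-o(1)}$ such that $m_0\zeta=o(1)$ and $\xi|c_j|\le\zeta$ for all $j$. Cover the interval $|s|\le\|\omega_j\|_1$ by a symmetric grid of spacing $\xi$, with at most $T^{1+o(1)}$ points. At each grid point, round $g_j$ to a multiple of $\zeta$ with error at most $\zeta$, preserving evenness. The rounded values at adjacent points differ by at most $3\zeta$. On the interval between two adjacent points, both rounded values are within $2\zeta$ of $g_j$.

*Containment.* Let $\hat g_j$ be the polygonal interpolant of the rounded values, continued linearly beyond the grid. Since it is even, it is a constant plus a linear combination of functions $|s-h|+|s+h|$, with $h$ in the grid. Let the integer $K\le T^{O(1)}$ be a Lipschitz constant of $\sum_j\hat g_j(\omega_j^Tt)$ for the $\ell_1$ norm. Put
$$H(t)=\sum_j\hat g_j(\omega_j^Tt)-\vartheta-K\sum_{i=1}^d\big(|t_i-1|+|t_i+1|-2\big).$$
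The last sum is twice the $\ell_1$ distance from $t$ to $\mathcal C$. Hence $\sup H=P^*-\vartheta+o(1)$.

For $u=(t,\tau)$ with $\tau\ne0$, the function $|\tau|H(t/\tau)$ is a signed sum of at most $T^{1+o(1)}$ absolute values of linear forms in $u$. Write it as $\|Au\|_1-\|Bu\|_1$. By continuity, this difference is nonpositive on $\mathcal R^r$ exactly when $\sup H\le0$. Thus, for large $N$, $\mathcal Z(A)\subseteq\mathcal Z(B)$ if and only if $P^*<\vartheta$.

*Depth.* Consider the step function that takes, on each grid interval, the rounded value of $g_j$ at the left end. If it rises by $k\zeta$ at the grid point $h$, include $k$ copies of the inequality $\omega_j^Tt>h$. If it falls by $k\zeta$, include $k$ copies of $\omega_j^Tt<h$. Doing this for all $j$ gives $n'\le T^{1+o(1)}$ inequalities.

Let $S(t)$ be the number satisfied by $t$. Up to a known additive constant, the $j$-th family contributes the value of its step function divided by $\zeta$. At a grid point it contributes one of the two adjacent values. Hence, for a known integer $S_0$,
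$$|\zeta(S(t)-S_0)-F(t)|\le2m_0\zeta=o(1)\qquad(t\in\mathcal C).$$

Now replace each right-hand side $h$ by $h\tau$, and add $n'+1$ copies of each of the $2d$ inequalities $\pm t_i<\tau$. An optimal $u=(t,\tau)$ satisfies all the added inequalities. After scaling, it has $\tau=1$ and $t$ in the interior of $\mathcal C$. The optimal count therefore determines $P^*$. □

## 8. Example and Conclusions

A small example shows the mechanism of Lemma 2. For the moduli 2 and 3, put
$$\psi(z)=1-K_2(z)=\frac{1-\cos\pi z}{2},\qquad \tilde\psi(z)=1-K_3(z)=\frac{6-4\cos(2\pi z/3)-2\cos(4\pi z/3)}{9}.$$
At $z=0,3,2,1$ the pair $(\psi,\tilde\psi)$ equals $(0,0),(1,0),(0,1),(1,1)$. One coordinate thus carries two Boolean variables.

The product $\psi(z_1)\tilde\psi(z_2)$ couples variables stored in different coordinates. It is a sum of functions of the single forms $z_1$, $z_2$, $3z_1\pm2z_2$ and $3z_1\pm4z_2$. These forms stay the same when further primes are added and the range $T$ of each coordinate grows. The coupling therefore costs a number of hyperplanes nearly linear in $T$, while $T^{r-1}$ points remain to be searched.

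We have shown that, under SETH, the optimal exponent for the RRQIP problem is $r-1$ for every fixed $r\ge3$. Given the null space, the test of [14] decides in linear time whether the relaxation gap vanishes. Measuring the gap to within $1/n$ requires time $n^{r-1-o(1)}$ in the worst case, even when the slack matrix is an orthogonal projector.

Our results leave open: (a) how much can be saved in factors of order $n^{o(1)}$; (b) whether the same lower bound holds when $VV^T$ has constant diagonal; and (c) the optimal exponent for complex variables of unit modulus, which arise in the structured singular value problem.
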